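# Pursuit-Evasion Between a Heterogeneous Team of Double-Integrator Pursuers and a Single-Integrator Evader: A Capture Criterion Sharp up to Subpolynomial Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ double-integrator pursuers and one single-integrator evader in $\mathbb R^d$, $d\ge2$. Each pursuer has its own acceleration bound $a_i$, speed limit and capture radius $r_i>0$. The evader has speed at most $w$. We show that one explicit number $Q$, the capacity of the team, decides the winner up to a factor $N^{o(1)}$. In the plane,
$$Q=\sum_j\Big(\sum_{2^j\le a_i<2^{j+1}}a_ir_i/w^2\Big)^{2/3}.$$
If $Q\ge C\log 2N$ and all speed limits are at least $(1+\eta)w$, with $\eta>0$, the team captures from every initial state. If $Q\le\exp(-C\sqrt{\log 2N})$ and the pursuers start beyond explicit distances, the evader survives forever, whatever the speed limits. The constants depend only on $d$ and, for capture, on $\eta$. Consequently, when each pursuer has $a_ir_i/w^2=\kappa\to0$ and a fixed speed advantage, the smallest winning team of identical pursuers has $\kappa^{-(d-1)+o(1)}$ members. If the accelerations may differ arbitrarily, the smallest size is $\kappa^{-2/3+o(1)}$ in the plane and $\kappa^{-1+o(1)}$ in every higher dimension.

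**Index Terms:** double integrator, game of kind, heterogeneous teams, pursuit-evasion games, velocity constraints.

## I. Introduction

Pursuit-evasion (PE) games model interception, surveillance and worst-case collision avoidance [1]. In many of these tasks the pursuers are fast but have inertia, while the evader is slow but agile. The first design question is then whether a given team can force capture at all.

Isaacs called this question the game of kind [2]. For single-integrator players, geometric methods handle large and even heterogeneous teams [3]. For double integrators, isochrones play a similar role [4]. One double integrator chasing a single integrator is Isaacs' isotropic rocket game [2], [5]. Its natural parameter is $ar/w^2$, where $a$ is the pursuer's acceleration, $r$ its capture radius and $w$ the evader's speed.

Zhao, Yan, He, Guan and Duan [6] added a hard limit on the pursuer's speed. They proposed strategies for the planar one-on-one game and named teams and three dimensions as future work. They also state that a faster pursuer always achieves point capture [6, Lemma 6]. Their reachability argument intercepts a straight run that is known in advance. It does not extend to an evader that reacts, as the evasion theory of Pontryagin and Mishchenko [7] already indicates, and our Theorem 1 gives states from which such an evader wins. Capture therefore depends on the radii, and one has to ask how the radii and accelerations of a team combine.

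Evasion from groups was studied by Chernous'ko [8], by Mishchenko, Nikol'skii and Satimov [9], and by Chikrii [10]. Recent treatments of a faster evader include [11], [12]. These works are concerned with avoiding exact coincidence. The explicit safety distances that we know from this literature, such as those in [11], shrink at least exponentially with the number of pursuers. In the other direction, particular formations give sufficient conditions for capture, for example for identical cars [13]. We know of no published necessary and sufficient conditions that match for heterogeneous inertial teams.

In this article, we give such conditions, up to a subpolynomial factor, for the dynamics of [6] in every dimension $d\ge2$. The contributions are the following.

1. We define a capacity $Q$ from the accelerations and radii alone.
2. We show that a team with a fixed speed advantage captures from every state when $Q\ge C\log2N$. Subteams that are too weak to capture still lower the evader's long-run speed, and these losses add up.
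3. We show that the evader survives forever when $Q\le\exp(-C\sqrt{\log 2N})$, provided that no pursuer starts too close.
4. We determine the exponent of the smallest winning team size, both for identical pursuers and for arbitrary accelerations.

Several ingredients have earlier sources. Successive refinement of the evader's path, with a small speed allowance for each refinement, appears in [8], [11]. Multiscale random velocities produce unpredictable paths in [14]. The quadratic cost of sideways oscillation underlies Jones' traveling salesman theorem [15]. We remove randomness by conditional expectations, in the spirit of [16]. The proofs below are self-contained.

Section II formulates the game and defines the capacity. Section III constructs both strategies and states the main theorem. Section IV evaluates the criterion for particular teams, and Section V concludes.

## II. Problem Formulation

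The pursuers $P_1,\dots,P_N$ and the evader $E$ move in $\mathbb R^d$, $d\ge2$, according to
$$\dot x_i=v_i,\qquad |\dot v_i|\le a_i,\qquad |v_i|\le V_i,\qquad |\dot x_E|\le w. \tag{1}$$
Norms are Euclidean, $a_i,w>0$, and $V_i=\infty$ is allowed. Pursuers do not obstruct one another. Capture occurs when $|x_i-x_E|\le r_i$ for some $i$, where $r_i>0$.

A *strategy* has a locally finite set of decision times. At each of them the player observes the state and, using all its observations so far, commits to an admissible control until the next one. A team strategy *wins* if it captures every admissible evader path in finite time. An evader strategy *wins* if it avoids capture forever against every admissible motion of the team. Two strategies generate a unique play, so at most one side can win from a given state.

The *strength* of $P_i$ is
$$\kappa_i=a_ir_i/w^2 .$$
Fix any unit of acceleration and group the pursuers into *classes*
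$$\mathcal C_j=\{i:2^j\le a_i<2^{j+1}\},\qquad j\in\mathbb Z .$$
Only nonempty classes are considered. For $q>0$ put
$$F_j(q)=\sum_{i\in\mathcal C_j}\min\Big\{1,\frac{\kappa_i}{q}\Big\}^{d-2}\min\Big\{1,\frac{\kappa_i}{q^{3/2}}\Big\}. \tag{2}$$
This function is continuous and nonincreasing. It is at least $1$ for small $q$ and tends to $0$ at infinity. The *capacity* of the team is
$$Q=\sum_jq_j,\qquad q_j=\max\{q>0:F_j(q)\ge1\}. \tag{3}$$
For $d=2$ this gives $q_j=(\sum_{i\in\mathcal C_j}\kappa_i)^{2/3}$.

In all proofs we keep the unit of acceleration and choose the unit of speed so that $w=1$.

## III. Strategies

The following heuristic motivates (2) and is not used in the proofs. To shake off pursuers of acceleration $a$, an evader running at full speed can weave with sideways speed $\beta$ on the time scale $\beta/a$. This costs only about $\beta^2$ in forward speed. Its position is then uncertain by $\beta^2/a$ sideways and by $\beta^3/a$ lengthwise. A class can sweep this region if its capture balls cover a cross-section with $d-2$ sides $\beta^2/a$ and one side $\beta^3/a$. Up to constants, this is the condition $F_j(\beta^2)\ge1$. Thus $q_j$ should measure the speed that class $j$ takes from the evader.

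Subsection III-A shows that the team can enforce these losses. Subsections III-B and III-C show that the evader need not lose much more. Subsection III-D combines the two results.

### A. Strategy of the pursuers when the capacity is large

Assume $V_i\ge1+\eta$ for all $i$, where $0<\eta\le1$. Every pursuer first brakes to rest. Fix a class $\mathcal C_j$ and put
$$a=2^j,\qquad H=\frac{8}{\eta a},\qquad \mu=\frac{\eta}{2^{d+4}\sqrt d}.$$
Each member can use acceleration $a$ and has $r_i\ge\kappa_i/(2a)$.

In time $H$, a member can move from rest to rest through any distance up to $(1+\eta)H-(1+\eta)^2/a$, which is at least $(1+\eta/2)H$. In an *approach step*, a member at distance $D$ from $E$ moves in this way toward the observed position of $E$ by $\min\{D,(1+\eta/2)H\}$. Its new distance is at most
$$\max\{D-\eta H/2,\ H\}. \tag{4}$$

**Lemma 1 (Capture by one strong class).** If $q_j\ge101/\eta$, then $\mathcal C_j$ wins from every initial state.

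*Proof.* Since $q_j\ge1$, (2) gives $\sum\kappa_i^{d-1}\ge q_j^{d-1}$. Hence $\sum r_i^{d-1}>(2\pi H)^{d-1}$.

Take the balls of radii $r_i$ in nonincreasing order. Center each at a point $c_i$ of the sphere $\{|x|=H\}$, choosing an uncovered point whenever one exists. Suppose that the sphere is not covered at the end. Then $r_i<2H$, and the caps of angular radii $r_i/(2H)$ about the $c_i$ are disjoint. By concavity of the sine, a cap of angular radius $\theta\le\pi$ has normalized area at least $(\theta/\pi)^{d-1}$. The total area would exceed $1$, so the sphere is covered.

The members move to points $z+c_i$ and translate rigidly while $z$ makes approach steps. By (4), some step ends with $|x_E-z|\le H$. They then keep $z$ fixed and move along $z+\rho(t)c_i$, with $\rho$ decreasing slowly from $1$ to $0$. At some time $|x_E-z|=\rho H$. The shrunken sphere is still covered, so $E$ is captured. ∎

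**Lemma 2 (Covering a thin plate).** Let $0<\beta\le1$, $\beta^2\le q_j$ and $R=\mu\beta^2/a$. Then the plate
$$\Pi=[-R,R]^{d-2}\times[-\beta R,\beta R]$$
is covered by closed balls of radii $r_i$, $i\in\mathcal C_j$, with centers $c_i\in\Pi$.

*Proof.* Place the balls greedily as in Lemma 1, and suppose that $\Pi$ is not covered. Let $\rho_1,\dots,\rho_{d-1}$ be the half-sides of $\Pi$. Then $r_i<2\sqrt d\max_l\rho_l$, and the concentric balls of radii $r_i/2$ are disjoint. Each of these contains a box in $\Pi$ with a corner at $c_i$ and sides $\min\{\rho_l,r_i/(2\sqrt d)\}$. Comparing volumes gives
$$\sum_i\prod_l\min\Big\{1,\frac{r_i}{2\sqrt d\,\rho_l}\Big\}\le2^{d-1}. \tag{5}$$

Put $\Gamma=1/(4\sqrt d\mu)\ge2^{d+2}$. The fraction in (5) is at least $\Gamma\kappa_i/\beta^2$ for each of the first $d-2$ sides, and at least $\Gamma\kappa_i/\beta^3$ for the last. For a longest side, the minimum equals the fraction. So the left side of (5) is at least $\Gamma F_j(\beta^2)\ge\Gamma$, a contradiction. ∎

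Call an evader path *$(s,h)$-slow* if, for all sufficiently large $t'$ and all $t''\ge t'$,
$$|x_E(t'')-x_E(t')|\le s(t''-t')+h. \tag{6}$$
Every admissible path is $(1,0)$-slow. No path is $(s,h)$-slow with $s<0$.

**Lemma 3 (Speed loss enforced by one class).** There are $c_1\in(0,1)$ and $C_1\ge1$, depending only on $d$ and $\eta$, with the following property. Let $0\le s\le1$, $0<\beta\le1$ and $\beta^2\le q_j$. Then $\mathcal C_j$ has a strategy under which every $(s,c_1\beta^3/a)$-slow path that is never captured is also $(s-c_1\beta^2,\,C_1/(a\beta))$-slow.

*Proof.* Put $c_1=\eta\mu^2/7000$ and
$$\tau=\frac\beta a,\qquad R=\mu\beta\tau,\qquad g=\frac{R^2}{2\tau},\qquad h=\frac{c_1\beta^3}{a},\qquad M=\Big\lceil\frac{8H}R\Big\rceil .$$
Then $h\le g/24$, $h\le\tau$, $g\le\beta R$ and $M\ge8$. Let $T_a$ be the least multiple of $H$ that is at least $M\tau+2/a$, and let $T=\lceil8/\eta\rceil T_a$. We have
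$$T\le27M\tau/\eta,\qquad M\tau\le9H/(\mu\beta). \tag{7}$$

*The strategy.* The class works in cycles of length $2T$. An attack of duration $T_a$ starts at the midpoint of each cycle. All other time is spent on approach steps.

Let $Y_1,Y_2$ be the displacements of $E$ over the two halves of a cycle. Choose a unit vector $e$ with $Y_1=|Y_1|e$, and a unit vector $\nu\perp e$. Place the plate of Lemma 2 in $\nu^\perp$, with its last side along $e$.

In the attack, the members accelerate to velocity $se$ in time $1/a$, perform $M$ blocks of length $\tau$, brake in time $1/a$, and wait. We describe the blocks in the frame moving with velocity $se$, where the evader's position is $X(t)=x_E(t)-ste$. Block $n$ starts at time $\theta_n$ and consists of three rest-to-rest moves, each lasting $\tau/3$:

1. Member $i$ moves toward its slot $X(\theta_n)+c_i-R\nu$, by the distance to the slot or by $2R$, whichever is smaller.
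2. All members move together by $2R\nu$.
3. All members move together by $-2R\nu$.

These moves need acceleration at most $72R/\tau^2\le a$ and relative speed at most $12R/\tau\le\eta$. They are therefore admissible.

An attack increases a member's distance from $E$ by at most $3T_a$. By (4), the approach steps before the next attack reduce it by at least $4T_a$ or bring it to at most $H$. Hence every sufficiently late attack starts with all members within $H$ of $E$. Consider such a cycle, late enough for (6) to hold.

*An uncaptured evader loses ground.* For $I=[t',t'']$ define the additive quantity $\delta(I)=-e\cdot(X(t'')-X(t'))$. Expanding the square and using (6), we obtain
$$\delta(I)\ge-h,\qquad |X(t'')-X(t')|^2\le2s|I|(\delta(I)+h)+h^2 .$$
Let $\delta_n$ be the value of $\delta$ on block $n$, and put $D_n=\delta_n+3h\ge2h$. An initial part of the block has $\delta\le\delta_n+h$. So throughout the block,
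$$|e\cdot(X(t)-X(\theta_n))|\le D_n,\qquad |X(t)-X(\theta_n)|^2\le2\tau D_n. \tag{8}$$

We claim that $\sum_nD_n>Mg/4$. Suppose otherwise. Then at most $M/4$ blocks have $D_n>g$. By (8) and the Cauchy–Schwarz inequality,
$$\sum_n|X(\theta_{n+1})-X(\theta_n)|\le MR/2 .$$
Let $\ell_n$ be the largest distance of a member from its slot after move 1 of block $n$. Before the first block, the distances to the slots are at most $H+2/a+\sqrt dR\le2H$. Afterwards,
$$\ell_{n+1}\le\max\{0,\ \ell_n+|X(\theta_{n+1})-X(\theta_n)|-2R\}.$$
The number of blocks with $\ell_n>0$ is therefore at most $(2H+MR/2)/(2R)\le3M/8$.

Thus some block has both $\ell_n=0$ and $D_n\le g$. By (8), during that block $X(t)-X(\theta_n)$ stays in $\Pi+[-R,R]\nu$. Move 2 carries the covered plate from one face of this box to the opposite face. By continuity it meets $E$, which is a contradiction and proves the claim.

*The loss of speed.* The claim gives $\sum_n\delta_n\ge Mg/8$. The two remaining parts of the second half-cycle each have $\delta\ge-h$. With $\sigma=sT+h$ and $\Delta=Mg/16$, it follows that
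$$|Y_1|,|Y_2|\le\sigma,\qquad e\cdot Y_2\le\sigma-\Delta .$$
In particular $\Delta\le2\sigma$. By convexity in $|Y_1|\in[0,\sigma]$,
$$|Y_1+Y_2|^2\le|Y_1|^2+2|Y_1|(\sigma-\Delta)+\sigma^2\le\max\{\sigma^2,4\sigma^2-2\sigma\Delta\}\le(2\sigma-\Delta/2)^2 .$$
Using (7), we conclude that
$$|Y_1+Y_2|\le2sT-Mg/64\le2T(s-c_1\beta^2).$$
Every late interval consists of full cycles and a remainder of length at most $4T$. Hence the path is $(s-c_1\beta^2,8T)$-slow, and (7) gives $8T\le C_1/(a\beta)$ for a suitable $C_1$. ∎

### B. Strategy of the evader when the capacity is small

This subsection makes no use of the speed limits $V_i$. Define
$$\varepsilon=(4\log_22N)^{-1/2},\qquad p=d-1-\varepsilon,\qquad K=10\cdot104^d,\qquad m=\lceil(3200K)^{1/\varepsilon}\rceil,$$
$$L=1+\log_2\big(m\sqrt{10^5N}\big),\qquad \Lambda=16m^{3/2}LN^{2\varepsilon},\qquad Q_N=10^{-5}\Lambda^{-2}. \tag{9}$$
Assume $Q\le Q_N$. The evader acts on the time scales $t_k=m^{-k}$, $k\in\mathbb Z$, and we call $k$ the *level*.

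**Lemma 4 (Assignment of pursuers to levels).** There are numbers $\beta_k>0$, levels $k(i)$, and a division of the team into *small* and *large* pursuers, with none large if $d=2$, such that the following hold. Write $\lambda_k=\beta_kt_k$ and $\omega_{ik}=2mr_i/\lambda_k$. Then
$$\sum_k\beta_k^2\le10^{-4},\qquad \tfrac12\le\beta_{k+1}/\beta_k\le2, \tag{10}$$
$$a_it_k\le\beta_k/(16m)\quad\text{for }k\ge k(i), \tag{11}$$
$$\sum_{i\text{ small},\ k(i)=k}\omega_{ik}^p\le\beta_k,\qquad \sum_{i\text{ large},\ k(i)=k}\omega_{ik}^{p-1}\le\tfrac12 . \tag{12}$$

*Proof.* Put $\bar q_j=q_j+Q_N/N<1$ and $b_j=\Lambda\sqrt{\bar q_j}$. Then $\sum_j b_j^2\le2\cdot10^{-5}$ and $b_j\ge(10^5N)^{-1/2}$. Let $k_j$ be the integer satisfying
$$b_j/m<16m\,2^{j+1}t_{k_j}\le b_j. \tag{13}$$
Set $k(i)=k_j$ for $i\in\mathcal C_j$, and
$$\beta_k^2=\sum_jb_j^2\,4^{-|k-k_j|}.$$
This gives (10). Inequality (11) holds at $k=k(i)$ by (13), and it persists because $t_k/\beta_k$ decreases. By (13) and the bounds on $b_j$, at most $L$ classes share a level.

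Call $i\in\mathcal C_j$ small if $\kappa_i<\bar q_j^{3/2}$, and put $f_i=\kappa_i/\bar q_j$. Since $F_j(\bar q_j)<1$, no pursuer is large when $d=2$. For the same reason, within $\mathcal C_j$,
$$\sum_{\rm small}f_i^{d-1}\le b_j/\Lambda,\qquad \sum_{\rm large}f_i^{d-2}\le1 .$$
Hölder's inequality and $\varepsilon\le1/2$ now give
$$\sum_{\rm small}f_i^p\le N^\varepsilon(b_j/\Lambda)^{1-\varepsilon}\le N^{2\varepsilon}b_j,\qquad \sum_{\rm large}f_i^{p-1}\le N^\varepsilon .$$
At $k=k_j$, (13) implies $\lambda_k\ge b_j^2/(32m^2a_i)$, so
$$\omega_{ik}\le64m^3\Lambda^{-2}f_i=(2LN^{2\varepsilon})^{-2}f_i .$$
Every exponent occurring in (12) is at least $1/2$. Summing over at most $L$ classes, each with $b_j\le\beta_k$, proves (12). ∎

We will often use the consequence $\lambda_k/(2m)\le\lambda_{k+1}\le2\lambda_k/m$ of (10).

Let $k_-=\min_ik(i)$. Choose $k_+>\max_ik(i)$ so large that $\omega_{ik_+}\ge1$ for all $i$. For a given motion of the team, we construct paths $\gamma_{k_-},\dots,\gamma_{k_+}$, starting from $\gamma_{k_-}\equiv x_E(0)$. The evader follows $\gamma_{k_+}$. Subsection III-C checks that it can compute this path in time.

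**Windows and loads.** The *windows* of level $k$ are $I_n=[nt_k,(n+1)t_k]$, $n\ge0$. Each consists of $m$ windows of level $k+1$, its *children*.

A window *inherits* some pursuers from its parent, by rule (17) below. Nothing is inherited at level $k_-$. The pursuers *live* in $I_n$ are those inherited and, if $n\ge2$, those with $k(i)=k$. Only live pursuers are passed on, so $I_0$ and $I_1$ never have any. The *loads* of a window are
$$A(I)=\sum_{i\text{ live, small}}\omega_{ik}^p,\qquad B(I)=\sum_{i\text{ live, large}}\omega_{ik}^{p-1}.$$
Let $\hat A(I)$ and $\hat B(I)$ be the same sums over the inherited pursuers only.

The induction hypothesis at level $k$ is that $\dot\gamma_k$ is Lipschitz and
$$|\ddot\gamma_k|\le\beta_k/t_k\ \text{ a.e.},\qquad \hat A(I),\hat B(I)\le1/128\ \text{ for all }I. \tag{14}$$
It holds at level $k_-$. Together with (12) it gives $A\le\hat A+\beta_k<1$ and $B<1$. Thus every live pursuer satisfies
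$$\omega_{ik}<1,\quad\text{and hence}\quad r_i<\lambda_{k+1}. \tag{15}$$

**The maneuver.** Let $e_n$ be the direction of $\dot\gamma_k(nt_k)$, chosen arbitrarily if this velocity is zero. Set $\xi_0=\xi_1=0$. For $n\ge2$ the evader selects an offset
$$\xi_n=\lambda_k\big(\zeta_n+(A(I_{n-1})+A(I_n))\chi_ne_n\big),\qquad \zeta_n\perp e_n,\quad|\zeta_n|\le1,\quad\chi_n\in[-1,1].$$
The sideways range is fixed, while the lengthwise range is proportional to the load. On $I_n$, with $s=t/t_k-n$, define
$$o(t)=\xi_n+(3s^2-2s^3)(\xi_{n+1}-\xi_n).$$
This function is $C^1$ across windows, and
$$|o|\le3\lambda_k,\qquad|\dot o|\le9\beta_k,\qquad|\ddot o|\le36\beta_k/t_k. \tag{16}$$

For $i$ live in $I_n$, let $\hat x_i$ be the constant-velocity extrapolation of $P_i$ from time $(n-2)t_k$. By (11), $|x_i-\hat x_i|\le\frac92a_it_k^2\le\lambda_{k+1}$ on $I_n$. A child $J$ of $I_n$ inherits $i$ exactly when
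$$\min_{t\in J}|\gamma_k(t)+o(t)-\hat x_i(t)|\le8\lambda_{k+1}. \tag{17}$$

**Lemma 5 (Reduction of the loads).** Under (14), the offsets can be chosen so that, for every window $I$ with children $J$,
$$\sum_J\hat A(J)\le\frac{\min\{1,mA(I)\}}{128},\qquad \sum_J\hat B(J)\le\frac1{128}. \tag{18}$$
The choice of $\xi_n$ uses only $\xi_{n-1}$, the path $\gamma_k$ and the level-$k$ live sets up to time $(n+2)t_k$, and observations up to time $(n-2)t_k$.

*Proof.* First let all $\zeta_n$ and $\chi_n$ be independent and uniform on their ranges. Fix $i$ live in $I=I_n$, and put $z=\gamma_k-\hat x_i$.

A time at which the distance in (17) is at most $8\lambda_{k+1}$ has $|z|\le4\lambda_k$. Let $I^*$ be the convex hull of $\{t\in I:|z(t)|\le4\lambda_k\}$. If it is empty, no child inherits $i$. Otherwise the endpoints of $z|_{I^*}$ are at most $8\lambda_k$ apart, and $\dot z$ varies by at most $\beta_k$ on $I$. So $z|_{I^*}$ has length at most $9\lambda_k$. We can therefore cut the sets $J\cap I^*$ into at most $10m$ intervals in total, on each of which $z$ travels at most $\lambda_k/m$.

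Fix a point $t^*$ in each of these intervals. If the distance in (17) is at most $8\lambda_{k+1}$ somewhere in the interval, then (16) gives
$$|z(t^*)+o(t^*)|\le(16+1+9)\lambda_k/m .$$
One of $\xi_n,\xi_{n+1}$ has coefficient at least $1/2$ in $o(t^*)$. Given the other, it must lie in a fixed ball of radius $52\lambda_k/m$. This has probability at most
$$(52/m)^{d-1}\min\{1,52/(mA(I))\},$$
where the minimum is $1$ if $A(I)=0$.

Sum over the intervals and the live pursuers, and use $\omega_{i,k+1}\le2m\,\omega_{ik}$. This yields
$$\mathbb E\sum_J\hat A(J)\le Km^{-\varepsilon}\min\{1,mA(I)\},\qquad \mathbb E\sum_J\hat B(J)\le Km^{-\varepsilon}. \tag{19}$$

We now choose the offsets deterministically. Let $Z_n(\xi_n,\xi_{n+1})$ stand for either of the two sums for $I_n$, so that $Z_0=Z_1=0$. Given $\xi_{n-1}$, choose $\xi_n$ such that, for both sums,
$$Z_{n-1}(\xi_{n-1},\xi_n)\le5\,\mathbb E\,Z_{n-1}(\xi_{n-1},\cdot),\qquad \mathbb E\,Z_n(\xi_n,\cdot)\le5\,\mathbb E\,Z_n(\cdot,\cdot). \tag{20}$$
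Expectations are over the dotted arguments. By Markov's inequality, each of these four conditions fails for a random $\xi_n$ with probability at most $1/5$. A choice therefore exists, and it involves only the stated data. The resulting values satisfy $Z_n\le25\,\mathbb E\,Z_n(\cdot,\cdot)$. Since $25Km^{-\varepsilon}\le1/128$, (18) follows. ∎

**The speed reserve.** A lengthwise maneuver costs speed at first order. To pay for it, the parent window slows down around its loaded children and recovers the lost distance over its own length.

For a child $J$, let $\varphi_J$ equal $1$ on $J$ and its two neighbors, and fall linearly to $0$ over the next window on each side. Let $\psi_I$ be the symmetric tent function on $I$ with height $8$. Both $\varphi_J$ and $\psi_I/m$ have integral $4t_{k+1}$. Define
$$y(t)=8\beta_{k+1}\sum_ne_n\sum_{J\text{ child of }I_n}\hat A(J)\int_0^t\Big(\frac{\psi_{I_n}}m-\varphi_J\Big),\qquad \gamma_{k+1}=\gamma_k+o+y. \tag{21}$$

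**Lemma 6 (Admissibility of the refined paths).** Hypothesis (14) passes from level $k$ to level $k+1$, and
$$|y|\le\lambda_{k+1},\qquad|\gamma_{k+1}-\gamma_k|\le4\lambda_k. \tag{22}$$
All the paths start at $x_E(0)$ and have speed less than $1$.

*Proof.* The $n$th term of $y$ vanishes at distance more than $2t_{k+1}$ from $I_n$, so at most two terms are nonzero at any time. By (18),
$$|y|\le\lambda_{k+1}/2,\qquad|\dot y|\le\beta_{k+1}/8,\qquad|\ddot y|\le\beta_{k+1}/(4t_{k+1}).$$
With (16), these bounds give (22) and
$$|\ddot\gamma_{k+1}|\le\Big(\frac{74}m+\frac14\Big)\frac{\beta_{k+1}}{t_{k+1}}\le\frac{\beta_{k+1}}{t_{k+1}}.$$
The load bounds in (14) follow from (18). Also $o(0)=y(0)=0$.

For the speed, fix $t$ and let $n=\lfloor t/t_k\rfloor$. With the loads of $I_{-1}$ taken to be zero, put
$$S_k=\hat A(I_{n-1})+\hat A(I_n)+\hat A(I_{n+1}),\qquad W_k=|\dot\gamma_k(t)|+4\beta_kS_k .$$
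We claim that
$$W_{k+1}\le\max\{\tfrac12,W_k\}+255\beta_k^2. \tag{23}$$
Write $u=\dot\gamma_k(t)$, and note that $|\dot o+\dot y|\le10\beta_k\le1/10$. If $|u|\le1/4$, then $W_{k+1}\le1/2$.

Otherwise let $e=u/|u|$. The inequality $|u+v|\le|u|+e\cdot v+|v|^2/(2|u|)$ gives
$$|\dot\gamma_{k+1}|\le|u|+e\cdot\dot o+e\cdot\dot y+200\beta_k^2. \tag{24}$$
By (14), $|e_l-e|\le16\beta_k$ whenever $|lt_k-t|\le2t_k$. For such $l$ we have $|e\cdot\zeta_l|\le16\beta_k$ and $e\cdot e_l\ge1/2$. The first of these bounds yields
$$e\cdot\dot o\le\tfrac32\beta_k\big(32\beta_k+A(I_{n-1})+2A(I_n)+A(I_{n+1})\big)\le3\beta_kS_k+54\beta_k^2 .$$
Only the tent of $I_n$ can be nonzero at $t$, and $\sum_J\hat A(J)\varphi_J(t)\ge S_{k+1}$ when $J$ runs over all windows of level $k+1$. Hence (18) yields
$$e\cdot\dot y\le8\beta_{k+1}\cdot\frac8m\cdot\frac{mA(I_n)}{128}-4\beta_{k+1}S_{k+1}\le\beta_kS_k+\beta_k^2-4\beta_{k+1}S_{k+1}.$$
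Substituting into (24) proves (23). Since $W_{k_-}=0$, (10) gives $W_k\le\frac12+255\cdot10^{-4}<1$ at every level. ∎

**Lemma 7 (Avoidance of every pursuer).** Suppose $|x_i(0)-x_E(0)|\ge(1+|v_i(0)|)/a_i$ for all $i$. Then the path $x_E=\gamma_{k_+}$ is never captured. It stays within $1/\min_ia_i$ of its starting point.

*Proof.* Summing (22) gives $|x_E-\gamma_k|\le5\lambda_k$ at each level. With $k=k_-$ and (11), this proves the last assertion.

Fix $i$. By (11) and (12), $r_i\le t_{k(i)}\le1/(100a_i)$. Up to time $2t_{k(i)}$, the distance between $P_i$ and $E$ drops by at most $(1+|v_i(0)|)/(40a_i)$. So $P_i$ cannot capture in this period.

For a later time $t$, take a nested chain of windows containing $t$, from level $k(i)$ to level $k_+$. Pursuer $i$ is live in the first. By (15) and the choice of $k_+$, it is not live in the last. Hence it is live in some window of the chain, of level $k$ say, and is not inherited by the next. Since (17) fails,
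$$|x_E-x_i|>8\lambda_{k+1}-|y|-|x_E-\gamma_{k+1}|-|x_i-\hat x_i|\ge\lambda_{k+1}>r_i$$
at time $t$. ∎

### C. Algorithm

The evader runs all levels together.

> **Algorithm 1: Strategy of the evader**
>
> 1. Compute the data of Lemma 4. Set $\gamma_{k_-}\equiv x_E(0)$, and $\xi_0=\xi_1=0$ at every level.
> 2. At each nonnegative multiple $t$ of $t_{k_+-1}$, go through $k=k_-,\dots,k_+-1$ in order. If $t=(n-2)t_k$ for an integer $n$:
>    - (a) record the extrapolations $\hat x_i$ for $I_n$;
>    - (b) choose $\xi_n$ satisfying (20);
>    - (c) determine the pursuers inherited by the children of $I_{n-1}$ from (17);
>    - (d) extend $\gamma_{k+1}$ to time $nt_k-2t_{k+1}$ by (21).
> 3. Follow $\gamma_{k_+}$ until the next decision time.

We check that the required data are always available. The claim is that, at any time $t$, the path and live sets of level $k$ are known up to time $t+4t_k$. This is clear at level $k_-$.

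If it holds at level $k$, then Lemma 5 permits step (b). Step (d) is possible because the terms of $y$ belonging to $I_n,I_{n+1},\dots$ vanish before $nt_k-2t_{k+1}$. For $(n-2)t_k\le t\le(n-1)t_k$ we have
$$nt_k-2t_{k+1}\ge t+(m-2)t_{k+1}\ge t+4t_{k+1},$$
which is the claim at level $k+1$. Algorithm 1 is thus a deterministic strategy in the sense of Section II.

### D. Near-optimality of the strategies

The two constructions succeed on nearly complementary ranges of the capacity.

**Theorem 1 (Capacity criterion).** Let $d\ge2$ and $0<\eta\le1$. There are constants $C_{d,\eta}$ and $C_d$ such that the following hold for every finite team (1), with capacity $Q$ given by (3).

1. If $V_i\ge(1+\eta)w$ for all $i$ and
$$Q\ge C_{d,\eta}\log2N,$$
then the team wins from every initial state.

2. If
$$Q\le\exp\big(-C_d\sqrt{\log2N}\big),$$
then, whatever the speed limits, the evader wins from every initial state satisfying
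$$|x_i(0)-x_E(0)|\ge w\,(w+|v_i(0)|)/a_i\quad\text{for all }i.$$
It can do so while staying within $w^2/\min_ia_i$ of its starting point.

*Proof.* See the Appendix. ∎

The gap is also small when measured in capture radii. By (2), multiplying all radii by $\theta\ge1$ multiplies $Q$ by at least $\theta^{2/3}$. So for any team with speed advantage $\eta$, Theorem 1 determines the common scale of the radii at which it starts to win from every state, within a factor $\exp(O(\sqrt{\log2N}))$.

## IV. Examples

We evaluate the criterion analytically. Throughout this section, $d$ and $\eta$ are fixed and $V_i\ge(1+\eta)w$. A *winning team* is one that wins from every initial state.

**Corollary 1 (Smallest winning teams).** Suppose that every pursuer has strength $\kappa$. As $\kappa\to0$, the least size of a winning team is as follows.

| Accelerations | $d=2$ | $d\ge3$ |
|---|---|---|
| all equal | $\kappa^{-1+o(1)}$ | $\kappa^{-(d-1)+o(1)}$ |
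| chosen freely | $\kappa^{-2/3+o(1)}$ | $\kappa^{-1+o(1)}$ |

*Proof.* Let $\kappa\le1$. For a single class, (2) gives
$$Q\le(N\kappa^{d-1})^{2/(2d-1)},$$
with equality when the right side is at least $1$. The two parts of Theorem 1 give the first row.

A class with $n$ members has $q_j=(n\kappa)^{2/3}\le n\kappa^{2/3}$ if $d=2$. If $d\ge3$, then $F_j(q)\le n\kappa/q$, so $q_j\le n\kappa$. Both bounds are attained when $n=1$. The largest capacity of $N$ pursuers is therefore $N\kappa^{2/3}$ for $d=2$ and $N\kappa$ for $d\ge3$. It is attained by $a_i=2^i$, $r_i=2^{-i}\kappa w^2$. Theorem 1 gives the second row. ∎

In the plane, it follows that winning teams can have arbitrarily small total strength, namely $\sum_i\kappa_i=\kappa^{1/3+o(1)}=N^{-1/2+o(1)}$. For $d\ge3$, (2) gives $Q\le\sum_i\kappa_i$, so every winning team has total strength at least $N^{-o(1)}$. The teams realizing the second row span a very wide range of accelerations, with one class per member.

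Part 2 of Theorem 1 uses only the acceleration bounds. It therefore also applies to other pursuers with bounded acceleration, such as Dubins vehicles. Since $Q\to0$ as the radii tend to zero, it also shows that no finite team can force point capture from the initial states described there.

## V. Conclusion

For double-integrator pursuers with a fixed speed advantage over a single-integrator evader, the capacity (3) decides whether the team can capture from every state, up to a factor that is subpolynomial in the team size. Pursuers with comparable accelerations pool their capture balls to cover a thin plate. Classes with very different accelerations impose speed losses that add. The evader limits these losses by weaving sideways and slowing down only where its predictions require it.

The theorem leaves the range $\exp(-C\sqrt{\log2N})<Q<C\log2N$ undecided. Its constants are large, and it does not address optimal capture times. Whether the dependence on $N$ can be removed from the two thresholds remains open.

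## Appendix: Proof of Theorem 1

*Part 1.* If some $q_j\ge101/\eta$, apply Lemma 1. Otherwise put $\beta_j^2=\min\{1,q_j\}$, so that $\sum_j\beta_j^2\ge\eta Q/101$. Discard the classes with $\beta_j^2<1/N$. This lowers the sum by at most $1$.

Let $G=\lceil\log_2(C_1N^2/c_1)\rceil$, with the constants of Lemma 3. If $C_{d,\eta}$ is large enough, the remaining indices $j$ in some residue class modulo $G$ satisfy
$$\sum_j\beta_j^2\ge\frac{\eta Q/101-1}{G}>\frac1{c_1}.$$
List them as $j_1>j_2>\cdots$. Define $s_1=1$ and $s_{l+1}=s_l-c_1\beta_{j_l}^2$, stopping at the first negative value. Class $j_l$ plays the strategy of Lemma 3 with $s=s_l$ and $\beta=\beta_{j_l}$. All these classes play simultaneously.

Suppose that an evader path is never captured. It is $(1,0)$-slow, so Lemma 3 applies to class $j_1$. For consecutive listed indices $j>j'$ we have $j-j'\ge G$, and therefore
$$\frac{C_1}{2^j\beta_j}\le\frac{C_1\sqrt N}{2^G\,2^{j'}}\le\frac{c_1N^{-3/2}}{2^{j'}}\le\frac{c_1\beta_{j'}^3}{2^{j'}} .$$
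Thus the conclusion of Lemma 3 for one class implies its hypothesis for the next. By induction the path is $(s,h)$-slow for some $s<0$, which is impossible.

*Part 2.* In (9), each of $\log m$, $\log L$ and $\varepsilon\log N$ is at most a constant depending on $d$ times $\sqrt{\log2N}$. Hence $Q_N\ge\exp(-C_d\sqrt{\log2N})$ for a suitable $C_d$, and the hypothesis gives $Q\le Q_N$. Algorithm 1 is a strategy by Subsection III-C, it is admissible by Lemma 6, and it wins by Lemma 7. Restoring the unit of speed gives the stated distances. ∎
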